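# Large droplets in continuous attractors: a speed limit in one dimension, and teleportation by weak signals in two or more

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous attractor network stores a position as a droplet of firing neurons. It has been proposed that a signal too weak to make the droplet jump can move it only at a bounded speed. We test this proposal against all signals of amplitude at most $d$, in the nonlinear continuum network with local excitation, global inhibition, high-gain neurons and a droplet of large radius $R$. In one dimension, below an explicit amplitude, a speed limit holds, and we find its exact value in the limit of large droplets and sharp thresholds. In every dimension $D\ge2$ it fails. If $d$ is small, firing thresholds are accurate to $d/100$, and $R\ge Cd^{-7}$, then an excitatory signal fixed in advance carries the droplet to any target at distance at least $3R$ in a time of order $R/d$. This time does not depend on the distance and is optimal up to a constant factor.

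---

Continuous attractor networks represent head direction or spatial location by the position of a localized droplet of activity [1,2]. A sensory signal can update this position in two ways. It can drag the droplet through the intermediate positions, or it can make the droplet vanish and reappear elsewhere. Both have been observed in the head direction system of the fly [3].

Zhong, Lu, Schwab and Murugan [4] drew a general principle from this distinction. The dragging speed grows with the strength of the signal, but a signal above a critical strength teleports the droplet. Continuous updates should therefore have an absolute speed limit. They derived this limit for a cup-shaped signal in one dimension, treating the droplet as rigid, and they expected it to persist in related models.

Other studies of driven droplets also restrict the signal or the deformations it causes. Locking to a rigidly moving stimulus is analyzed in [5]. Perturbation theory gives a maximal tracking speed in one dimension [6] and similar behavior in two [7]. The mobility of a droplet under a uniform force is computed in [8], and signals that move a one-dimensional profile along a prescribed trajectory are designed in [9]. A fundamental limit must also hold for signals that reshape the droplet. To our knowledge, no such bound has been established in any dimension.

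Here we optimize over all signals of bounded amplitude $d$, for large droplets of high-gain neurons. Under the hypotheses of Theorems 1 and 2, the minimum time to move a droplet of radius $R$ over a long distance $L$ is

$$T\simeq L/v_d\quad(D=1),\qquad\qquad T\asymp R/d\quad(D\ge2),$$

with an explicit speed $v_d$. The principle of [4] thus holds on a line in a much stronger form than was claimed. It fails in the plane, the natural setting for place cells. There a weak signal can reshape the droplet so as to remove most of the inhibition, and then start a new droplet anywhere.

We first define the model and then state the results with the mechanism behind each. The appendices contain the proofs.

### Droplets in networks with global inhibition

We use the continuum form of the network in [4], with neurons at all $x\in\mathbb R^D$:

$$\partial_tu=-u+w*\sigma-M(t)+I(x,t),\qquad M(t)=\epsilon\int\sigma(x,t)\,dx. \tag{1}$$

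Here $u$ is the excitation level, $\sigma$ the firing rate and $I$ the signal. The kernel $w\ge0$ is bounded, radial and nonincreasing, vanishes for $|x|\ge1$, and has integral 1. The couplings of [4] correspond to $D=1$ and the box kernel $w=\frac12\mathbf 1_{(-1,1)}$.

Our only assumption on the neurons is

$$0\le\sigma\le1,\qquad \sigma=1\ \text{ if }u>\eta,\qquad \sigma=0\ \text{ if }u<-\eta. \tag{2}$$

The tolerance $\eta\ge0$ covers activation functions with a narrow transition region, heterogeneous thresholds and bounded noise, even if these are chosen adversarially.

A *solution* is a measurable pair $(u,\sigma)$, with $M$ locally bounded, that satisfies (2) and the integrated form of (1). For example, Picard iteration gives a solution when $\sigma=f(u)$ with $f$ Lipschitz and zero on $(-\infty,0]$, and the signal has bounded support over bounded times. We never use uniqueness.

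### Signals of bounded strength

A *signal* is any measurable function with $0\le I\le d$. Bounds that hold for all signals also cover feedback control.

Write $B(z,\rho)$ for an open ball and $B_\rho=B(0,\rho)$. Define the droplet radius $R$ by

$$\epsilon|B_R|=g_*:=\tfrac12(1+d),$$

so that large $R$ means small $\epsilon$. For $t\le0$ the droplet is held at the origin: $\sigma=\mathbf 1_{B_R}$ and $I=d\,\mathbf 1_{B_R}$. This state is stationary for large $R$, because a neuron at its boundary receives recurrent excitation close to $1/2$.

With the notation $\bar\phi(t)=\int_0^\infty e^{-s}\phi(t-s)\,ds$, Eq. (1) becomes

$$u=U-g+\bar I,\qquad U=\overline{w*\sigma},\qquad g=\bar M. \tag{3}$$

Let $w_1$ be the one-dimensional marginal of $w$. Put $K=w_1(0^+)\ge\frac12$, $W(z)=\int_z^\infty w_1$, and

$$\Phi(v)=\frac12-\int_0^\infty e^{-s}W(vs)\,ds. \tag{4}$$

The function $\Phi$ is odd, continuous and strictly increasing. For $v>0$ it equals $\int_0^\infty w_1(z)e^{-z/v}dz$, which is at most $Kv$. It is the classical relation between the speed of a flat front and the uniform bias that drives it [10].

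### Speed limit in one dimension

Choose an integer $m\ge1$ for which $\omega:=K^{-1}\inf_{|x|<1/m}w(x)\ge\frac12$, and set

$$d_0=\frac{\omega}{2(m+\omega)}.$$

For the box kernel $d_0=1/4$. This is half the amplitude that a static signal needs to fire a neuron far from a free droplet.

**Theorem 1.** *Let $D=1$, $0<d<d_0$ and $\eta\le(d_0-d)/20$. Fix $v>0$. The following hold for all sufficiently large $R$.*

*(a) Suppose $\Phi(v)>d/2+\eta$. For every signal, every solution and all $t\ge0$, the rate $\sigma(\cdot,t)$ equals 1 on an interval and vanishes at distance greater than 1 from it. Moreover*

$$\sigma(x,t)=0\quad\text{for }|x|>R+vt+C\log R,$$

*where $C$ depends only on $w,d,\eta,v$.*

*(b) Suppose $\Phi(v)<d/2-\eta$. Under the signal $d\,\mathbf 1_{|x-vt|<R}$, every solution has $\sigma=1$ for $|x-vt|<R-v\log R$ and $\sigma=0$ for $|x-vt|>R+v\log R$, at all $t\ge0$.*

As $R\to\infty$ and $\eta\to0$, the speed limit is therefore the solution $v_d$ of $2\Phi(v_d)=d$. For the box kernel,

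$$v_d\,(1-e^{-1/v_d})=d. \tag{5}$$

In terms of the interaction range $p$, synaptic strength $J$ and time constant $\tau$ of [4], this speed is $2v_d\,pJ/\gamma$ with drag coefficient $\gamma=2J\tau$. This is the form proposed there.

The reason for the bound is that strong inhibition slows the leading edge, while weak inhibition slows the trailing edge. No schedule does better than sharing the signal equally between the two. Most of the proof (Appendix B) shows that no signal can create additional edges.

### Teleportation in two and more dimensions

**Theorem 2.** *Let $D\ge2$. There are constants $d_1,c,C>0$, depending only on $w$ and $D$, such that the following hold whenever $0<d\le d_1$, $\eta\le d/100$ and $R\ge Cd^{-7}$.*

*(a) For every signal and every solution, $\sigma=0$ outside $B_{3R/2}$ until time $cR/d$.*

*(b) For every $y$ with $|y|\ge3R$ there is a signal $I=d\,\mathbf 1_{S_t}$, fixed in advance, under which every solution satisfies*

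$$\sigma(\cdot,t)=\mathbf 1_{B(y,R)}\qquad\text{for all }t\ge CR/d.$$

*No neuron outside $B_{CR}\cup B(y,2R)$ is ever stimulated or ever fires.*

Up to a constant factor, moving the droplet arbitrarily far takes no longer than moving it by its own diameter.

The mechanism is as follows. A weak signal can hold a pattern in place only if the inhibition nearly equals the excitation at the pattern's boundary. That excitation is about $1/2$ for a thick droplet, but it is close to zero for a thin sheet. The signal passes from one shape to the other in three stages.

1. It cuts the droplet into slabs and slides them apart, parallel to their faces.
2. It corrugates the slabs and makes them thinner. The corrugation supplies the extra area needed to keep inhibition and boundary excitation matched while both fall. Once the inhibition is below $d$, the signal lights a small seed at $y$. It then flattens the sheets again.
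3. It grows the seed and erases the slabs at constant total activity.

Sliding and corrugating both need a direction along the boundary, which a one-dimensional droplet lacks.

Steering a system along nearly stationary states is a known idea in control theory [11,12], as is the use of small balls as barriers for moving fronts [13]. What is new here is a path of states that removes the inhibition. The proofs are in Appendices C and D.

### The teleportation threshold

The smallest amplitude of a time-dependent forcing that can expel a system from an attractor is a standard measure of robustness [14]. Theorem 2 identifies the analogous amplitude for teleportation, also when the neurons have an intrinsic threshold.

**Corollary 3.** *Subtract a constant $\theta\ge0$ from the right side of (1).*

*(a) Suppose $d+\eta<\theta$, and put $V=2/(\theta-d-\eta)$. In any dimension, activity confined to $B_R$ for $t\le0$ remains in $B_{R+1+Vt}$.*

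*(b) Suppose $D\ge2$, and that $d'=\min(d-\theta,d_1)$ is positive and at least $100\eta$. For all small $\epsilon$, a signal with values in $[0,d]$ can hold a droplet and then move it to any distant target in a time independent of the distance.*

*Proof.* (a) Suppose the claim holds up to time $t-1/V$. A neuron outside $B_{R+1+Vt}$ had no firing neighbor until then, so $U\le1/V$. Hence $u\le1/V+d-\theta<-\eta$, and induction applies. (b) Add the uniform background $\theta$ to the signal of Theorem 2(b) with amplitude $d'$. ∎

For large droplets and sharp thresholds in $D\ge2$, the critical amplitude is thus exactly $\theta$, the amplitude needed to fire a neuron in a silent network. Global inhibition adds nothing to it.

These results do not contradict the calculations of [4], which concern a single moving cup. They show that in two or more dimensions, for large droplets without an intrinsic threshold, continuity of the representation depends on the shape of the signal as well as its strength. Our protocol uses fine spatial structure and droplets far larger than those simulated in [4], and we do not claim that the exponent 7 is optimal. The critical amplitude at finite $R$ remains open, as does the one-dimensional problem for $d\ge d_0$.

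---

## Appendix A: Moving regions of firing and silent neurons

Throughout the appendices $T_0=\log R$. Times older than $T_0$ have total weight $1/R$ in the averages (3).

For $\rho\ge2$,

$$W(|x|-\rho)-K/\rho\ \le\ w*\mathbf 1_{B_\rho}(x)\ \le\ W(|x|-\rho). \tag{A1}$$

To see this, write $x=|x|e$ with $|e|=1$. The ball $B_\rho$ lies in the half-space $\{x'\cdot e\le\rho\}$, and it contains every $x'\in B(x,1)$ with $x'\cdot e\le\rho-1/\rho$. Now use that $W$ is $K$-Lipschitz.

**Lemma A.** *Let $t_0\ge0$ and $E_t=B(z(t),\rho(t))$ for $t_0-T_0\le t\le t_1$. Assume $\rho\ge\rho_0\ge2$ and $|\dot z|+\dot\rho\le\nu$, where $\nu$ may be negative. Put*

$$\Delta=\Phi(\nu)+K/\rho_0+\eta+2/R.$$

*(i) If $\sigma=1$ on $E_t$ for $t\le t_0$, and $\bar I-g+\frac12\ge\Delta$ on $E_t$ for $t\ge t_0$, then $\sigma=1$ on $E_t$ up to $t_1$.*

*(ii) If $\sigma=0$ on $E_t$ for $t\le t_0$, and $g-\bar I-\frac12\ge\Delta$ on $E_t$ for $t\ge t_0$, then $\sigma=0$ on $E_t$ up to $t_1$.*

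*In $D=1$ the same holds, without the term $K/\rho_0$, for a half-line whose endpoint moves outward with velocity at most $\nu$.*

*Proof.* Suppose the conclusion of (i) holds up to time $t-1/(2R)$. For $x\in E_t$ we have $|x-z(t-s)|-\rho(t-s)\le\nu s$. By (A1),

$$U(x,t)\ge\int_{1/(2R)}^{T_0}e^{-s}W(\nu s)\,ds-\frac K{\rho_0}\ge\frac12-\Phi(\nu)-\frac K{\rho_0}-\frac3{2R}.$$

Hence $u(x,t)>\eta$, and (i) follows by induction. For (ii), apply the same estimate to $1-\sigma$ and $1-U$. For a half-line the excitation is given exactly by $W$. ∎

## Appendix B: Proof of the one-dimensional speed limit

In this appendix constants may depend on $w,d,\eta,v$, and $R$ is large. Put $\lambda=1/m$ and $\kappa=1+\omega/m\in(1,2]$, so that $d_0=(\kappa-1)/(2\kappa)$.

### Excitation near an edge

An *edge* is a function $\sigma:\mathbb R\to[0,1]$ that equals 1 to the left and 0 to the right of some interval $Z$ of length $\lambda$. Its *position* $a\in Z$ is defined by $\int(\sigma-\mathbf 1_{(-\infty,a)})=0$.

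**Lemma B.** *For an edge, $w*\sigma$ is nonincreasing. With $P=w*\sigma(x)$ and $Q=w*\sigma(x+\lambda)$,*

$$\sigma=0\text{ on }(x+\lambda,\infty)\ \Longrightarrow\ P\ge\kappa Q, \tag{B1}$$

$$\sigma=1\text{ on }(-\infty,x)\ \Longrightarrow\ 1-Q\ge\kappa(1-P). \tag{B2}$$

*Proof.* Write $w=\int\mathbf 1_{(-\rho,\rho)}\,\pi(d\rho)$ almost everywhere. The positive measure $\pi$ has mass $K$, at least half of which lies on $\rho\ge\lambda$. For almost every $x$,

$$(w*\sigma)'(x)=\int[\sigma(x+\rho)-\sigma(x-\rho)]\,\pi(d\rho).$$

Outside $Z$ the integrand is nonpositive. In the interior of $Z$ it equals $-1$ for $\rho\ge\lambda$ and is at most 1 otherwise. This proves monotonicity.

For (B1) take $x=0$. The function $\varphi=\sigma-\sigma(\cdot+\lambda)$ is nonnegative almost everywhere and vanishes on $(\lambda,\infty)$. Since $\sigma=\sum_{k\ge0}\varphi(\cdot+k\lambda)$,

$$P-Q=\int\varphi(z)w(z)\,dz,\qquad Q=\int\varphi(z)\sum_{k\ge1}w(z-k\lambda)\,dz.$$

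For $z<\lambda$ the sum has at most $m$ nonzero terms. Each is at most $w(z)/\omega$: for $z<0$ by monotonicity, and for $0<z<\lambda$ because $w(z)\ge\omega K$. Thus $Q\le(m/\omega)(P-Q)$, which is (B1). Applying it to the edge $1-\sigma(-\,\cdot)$ gives (B2). ∎

### Integrity of the droplet

Fix any signal and solution. Put $\mu=(d_0-d)/2$, $h=\mu/20$ and $t_k=kh$, and note that $\eta\le\mu/10$. We prove by induction on $k$ that the following hold up to time $t_k$.

1. $\sigma=\sigma_++\sigma_--1$, where $\sigma_+$ is an edge, $\sigma_-$ is a reflected edge, and their positions satisfy $a_+-a_-\ge R$.
2. Each of $a_\pm$ varies by at most 1 on each interval $[t_{j-1},t_j]$.
3. $\frac12-\frac\mu5\le g\le\frac12+d+\frac\mu5$.

They hold for $k=0$. Assume them up to $t_k$.

*Decoupling the edges.* We have $M=\epsilon(a_+-a_-)$ and $\epsilon=g_*/(2R)$. Property 2 therefore gives

$$|a_\pm(t)-a_\pm(t')|\le C(1+|t-t'|),\qquad|\dot g|=|M-g|\le C/R. \tag{B3}$$

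Let $U_\pm=\overline{w*\sigma_\pm}$, so that $U=U_++U_--1$. A point to the right of the midpoint $(a_++a_-)/2$ has been out of range of the left edge for the last $T_0$ units of time. There $0\le U_+-U\le1/R$. To the left of the midpoint, $\sigma_+=1$ and $U_+\ge1-1/R$.

Hence $\sigma_+$ obeys (2) and (3) on the whole line, with the same $g$, with $U_+$ in place of $U$, and with tolerance $\eta'=\eta+1/R\le\mu/5$. In particular,

$$\sigma_+=1\text{ where }U_+>h_+:=g+\eta',\qquad\sigma_+=0\text{ where }U_+<h_-:=g-d-\eta'. \tag{B4}$$

The same is true of $\sigma_-$.

*Speed of an edge.* Let $0\le v'\le v$, and consider a time interval of length $T$. For either edge:

$$g\ge\tfrac12+d-\Phi(v')+\eta+\tfrac3R\text{ throughout}\ \Longrightarrow\ \text{outward displacement}\le v'T+CT_0, \tag{B5}$$

$$g\le\tfrac12+\Phi(v')-\eta-\tfrac3R\text{ throughout}\ \Longrightarrow\ \text{inward displacement}\le v'T+CT_0. \tag{B6}$$

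For (B5), apply Lemma A to $\sigma_\pm$ with $\nu=-v'$, using a silent half-line that starts $CT_0$ beyond the edge. By (B3) it was silent during the preceding time $T_0$. For (B6), use a firing half-line instead.

Take $v'=0$, and apply these bounds to each excursion of $g$ outside the interval $[\frac12-\eta-\frac3R,\ \frac12+d+\eta+\frac3R]$. Together with (B3), they improve property 3 to

$$\tfrac12-\tfrac\mu{10}-\tfrac{CT_0}R\le g\le\tfrac12+d+\tfrac\mu{10}+\tfrac{CT_0}R. \tag{B7}$$

*Steepness of an edge.* Fix $x$ and define

$$q_1=U_+(x,t)-h_+,\qquad q_2=h_--U_+(x+\lambda,t),\qquad \mathcal L=\max(q_1+\kappa q_2,\ \kappa q_1+q_2).$$

Let $P,Q$ be as in Lemma B for $\sigma_+(\cdot,t)$. Then

$$(\partial_t+1)(q_1+\kappa q_2)=[P-\kappa Q]+[\kappa h_--h_+]+(\kappa-1)\dot g,$$

$$(\partial_t+1)(\kappa q_1+q_2)=[1-Q-\kappa(1-P)]+[\kappa(1-h_+)-(1-h_-)]-(\kappa-1)\dot g.$$

By property 3, the second bracket in each line is at least $\kappa(d_0-d)-4\mu/5\ge\mu$.

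Suppose $\mathcal L>0$. If the first expression attains the maximum, then $q_2\ge q_1$, so $q_2>0$. Since $U_+$ is nonincreasing, (B4) gives the hypothesis of (B1). If the second expression attains the maximum, then $q_1>0$ and (B2) applies. In either case the relevant first bracket is nonnegative. Thus, almost everywhere on $\{\mathcal L>0\}$,

$$\dot{\mathcal L}\ge-\mathcal L+\mu-C/R.$$

For $t\le0$ the edge is a stationary step. One of (B1) and (B2) then applies, so $\mathcal L\ge\mu$. It follows that $\mathcal L\ge\mu/2$ up to $t_k$, and therefore

$$\max(q_1,q_2)\ge\mu/6>3h\qquad\text{for every }x. \tag{B8}$$

*The next time step.* At time $t_k$ let $Z_+=\{x:h_--3h\le U_+\le h_++3h\}$. By monotonicity and (B8), this is an interval of length less than $\lambda$. By (B4) it contains $a_+(t_k)$. Define $Z_-$ in the same way.

During $[t_k,t_{k+1}]$ the field $U$ changes by at most $h$. As long as $|g-g(t_k)|\le2h$, rule (2) therefore forces $\sigma=1$ between $Z_-$ and $Z_+$, and $\sigma=0$ beyond them. Then $M$, and hence $g$, changes by only $O(1/R)$. By continuity of $g$, this persists through the whole step.

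This gives property 2 and the decomposition in property 1. Property 3 follows from (B7), and then $a_+-a_-=2RM/g_*\ge R$. The induction is complete, so (B3), (B5) and (B6) hold at all times.

### Maximal speed

Let $X=\max(a_+,\ a_-+2R)$. It equals $a_+$ when $M\ge g_*$ and $a_-+2R$ when $M\le g_*$.

Consider a time window $[t,t+T]$ with $T\le\sqrt R$. By (B3), both $g$ and $M$ stay within $\zeta=C/\sqrt R$ of $g(t)$. Define $v'$ by

$$\Phi(v')=d/2+\eta+2\zeta+3/R.$$

As $R\to\infty$, $v'$ tends to a limit smaller than $v$. With this choice, (B5) applies when $g\ge g_*-2\zeta$, and (B6) applies when $g\le g_*+2\zeta$.

- If $g(t)>g_*+\zeta$, then $X=a_+$ throughout the window, and (B5) applies to the right edge.
- If $g(t)<g_*-\zeta$, then $X=a_-+2R$ throughout, and (B6) applies to the left edge.
- Otherwise both bounds apply.

In each case $X$ increases by at most $v'T+CT_0$. Summing over windows gives

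$$a_+(t)\le X(t)\le R+(v'+CT_0/\sqrt R)\,t+CT_0\le R+vt+CT_0.$$

Reflection gives the bound on $a_-$. This proves Theorem 1(a).

For part (b), let $\iota=\frac12(d/2-\eta-\Phi(v))>0$. Consider the maximal time interval starting at 0 on which $|g-g_*|\le\iota$. Neurons with $|x-vt|<R-vT_0$ have $\bar I\ge d(1-1/R)$. Neurons with $|x-vt|>R+vT_0$ have $\bar I\le d/R$.

Lemma A with $\nu=v$ shows that the first group fires and the second is silent. Hence $|M-g_*|\le CT_0/R$, and the same bound holds for $g$. The time interval is therefore infinite. ∎

## Appendix C: Minimum time to displace the droplet

We prove Theorem 2(a) by enclosing the boundary of the droplet between two spheres that respond to the same inhibition. Their common motion follows the edge equation of Amari [1].

For $D\ge2$ the marginal $w_1$ is continuous. Choose $\lambda_0>0$ with $w_1\ge K/2$ on $[-2\lambda_0,2\lambda_0]$. Given a solution, let $F(t)$ be $g_*-M(t)$ truncated to $[-K\lambda_0/4,K\lambda_0/4]$. Let $\rho=R$ for $t\le0$, and for $t>0$ let

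$$\dot\rho=F/\Gamma,\qquad\Gamma(t)=\int_0^\infty e^{-s}w_1(\rho(t)-\rho(t-s))\,ds.$$

For $\lambda_0$-Lipschitz $\rho$ we have $\Gamma\ge K/4$, and $\Gamma$ depends continuously on $\rho$. Schauder's theorem gives a $\lambda_0$-Lipschitz solution on $[0,cR/d]$.

The function $P(t)=\int_0^\infty e^{-s}W(\rho(t)-\rho(t-s))\,ds$ satisfies $\dot P=-P+\frac12-F$. Hence

$$(\partial_t+1)(P-g+d/2)=g_*-M-F, \tag{C1}$$

and $P=g-d/2$ until truncation first occurs.

Put $\beta=8d/K$, which is at most $\lambda_0$ for small $d$, and put $q(t)=\beta\max(t+1,0)$. We claim that for $t\le cR/d$,

$$\mathbf 1_{B_{\rho-q}}\le\sigma\le\mathbf 1_{B_{\rho+q}}. \tag{C2}$$

Assume this up to time $t-h$, with $h$ small. In that range, $\rho>R+q$ implies $M>g_*$ and so $\dot\rho<0$. Likewise $\rho<R-q$ implies $\dot\rho>0$. Since $q$ is nondecreasing, $|\rho-R|\le q$.

For small $c$ it follows that $2q\le R/2$ and $|M-g_*|\le Cq/R\le K\lambda_0/4$. No truncation has occurred, so (C1) gives $P(t)=g(t)-d/2+O(h)$. The error is uniform because $M$ is locally bounded.

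For $|x|\ge\rho(t)+q(t)$, Eq. (A1) yields

$$U\le h+\int_0^\infty e^{-s}W\big(\rho(t)-\rho(t-s)+\beta\min(s,1)\big)ds\le h+P-\frac{K\beta}2\int_0^1se^{-s}ds\le h+P-d.$$

Thus $u\le-d/2+O(h)<-\eta$. For $|x|<\rho(t)-q(t)$, the same calculation gives $U\ge P+d-2K/R-h$, so $u\ge d/2-2K/R-O(h)>\eta$.

Induction proves (C2). Since $\rho+q\le3R/2$, Theorem 2(a) follows. ∎

## Appendix D: The teleportation protocol

Constants now depend only on $w$ and $D$. We take $d$ small and $Rd^7$ large, and set

$$\delta=\frac d{1000K},\quad\nu=\frac\delta4,\quad r=\frac{100K}d,\quad n=\lceil72K\rceil,\quad b=2nr,\quad V=\frac{100}d.$$

Choose coordinates with $y=-|y|e_2$, and put $z_j=3jRe_2$ for $0\le j<n$. The points $y,z_0,\dots,z_{n-1}$ are at mutual distance at least $3R$.

### Control of the inhibition

Along with $S_t$ we specify a planned inhibition $G(t)\in[d/2,g_*]$. It is $2K\nu$-Lipschitz and equals $g_*$ outside the second stage. We work on the maximal time interval starting at 0 on which

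$$|g-G|\le d/10, \tag{D1}$$

and we prove there that

$$|M-G|\le d/40. \tag{D2}$$

Averaging (D2) gives $|g-G|\le d/40+2K\nu<d/20$. Since $g$ is continuous, (D1) then holds for all time.

A *probe* is an open ball of radius $r$ moving with speed at most $\nu$. Its *core* is the concentric ball of radius $r-\delta$. We call a probe *active* if it stays inside $S_t$ and its core fires during an initial period of length $T_0$. We call it *silent* if it stays outside $S_t$ and its core is silent during such a period.

**Probe rule.** *The core of an active probe keeps firing while $g\le g_*+d/10$. The core of a silent probe stays silent while $g\ge g_*-d/10$.*

Indeed, a neuron in the core has been in the probe for the last four units of time. So $\bar I\ge0.98d$ in the active case and $\bar I\le0.02d$ in the silent case. The quantity that Lemma A compares with $\Delta$ is therefore at least $0.38d$, while $\Delta\le K\nu+K/(r-\delta)+\eta+2/R\le0.03d$.

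### First stage: sliding the droplet apart

Divide space into slabs $\Pi_k=\{-r\le x_1-2rk<r\}$. Over a time $3nR/\nu$, translate each piece $\Pi_k\cap B_R$ at constant velocity by the vector $z_j$, where $j\equiv k\pmod n$. Let $S_t$ be the union of the pieces. Each piece stays in its own slab, so $|S_t|=|B_R|$.

Consider the probes centered on the midplane of $\Pi_k$ that move with its piece. Those initially inside $B_R$ are active, and those initially disjoint from $B_R$ are silent. Stationary probes disjoint from the convex hull $H$ of the balls $B(z_j,R)$ are also silent.

A point covered by none of these cores lies within $\delta$ of $H$. It also lies within $\delta$ of a slab face, or within $2r$ of the copy of $\partial B_R$ that moves with its slab. Everywhere else $\sigma=\mathbf 1_{S_t}$. Therefore

$$|M-g_*|\le C(\delta/r+r/R)\le d/40.$$

Now hold $S_t$ fixed for a time $r/\nu+T_0$. The same probes, at rest, maintain (D2). Put $\xi_j=\operatorname{dist}(x_1-2rj,\,b\mathbb Z)$. By sliding silent midplane probes at most $r$ in the $x_1$ direction, without meeting $S_t$, we reach

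- every center outside the balls $B(z_j,R+2r)$, and
- every center in $B(z_j,R-2r)$ with $\xi_j\ge2r$.

During the last $T_0$ units of time, the following property therefore holds with $a=r$ and $\Lambda=3r$.

> **(P)** In $B(z_j,R-\Lambda)$, we have $\sigma=1$ where $\xi_j<a-\delta$ and $\sigma=0$ where $\xi_j>a+\delta$. Outside the balls $B(z_j,R+\Lambda)$ and $B(y,\Lambda)$, we have $\sigma=0$.

### Second stage: thinning the sheets and lighting the seed

*Geometry.* The excitation at the face of a flat slab of half-width $a$ is $\chi(a)=\int_0^{2a}w_1$. For $a$ between $a_1=d/(8K)$ and $r$, set

$$G=\chi(a)+d/2.$$

Then $G\le\min(g_*,6Ka)$. Also $G=g_*$ at $a=r$, and $G\le3d/4$ at $a=a_1$.

Put $\alpha_1=24Kr$ and $\ell=b\alpha_1/\delta$. For a slope $\alpha\ge0$, define

$$N=\sqrt{1+\alpha^2\cos^2(x_2/\ell)},\qquad\xi_j=\frac{\operatorname{dist}\big(x_1-2rj-\alpha\ell\sin(x_2/\ell),\ b\mathbb Z\big)}N.$$

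At $\alpha=0$ this is the previous $\xi_j$. Let $\mathcal N(\alpha)$ be the mean of $N$ over a period. It increases continuously from 1 to infinity, and $\sqrt{1+\alpha^2}\le2\mathcal N(\alpha)$. We tie the slope to the width by

$$\mathcal N(\alpha)=\frac{r\,G}{a\,g_*}. \tag{D3}$$

Since $\chi$ is concave, the right side decreases with $a$. It equals 1 at $a=r$. Thus (D3) defines a continuous monotone function $\alpha(a)$ with $\alpha(r)=0$. The bound on $G$ gives

$$\alpha\le\alpha_1,\qquad\frac bN\ge\frac{na\,g_*}G\ge n\max\Big(a,\frac1{12K}\Big)\ge2a+3. \tag{D4}$$

*Schedule.* Let $S_t=\bigcup_j\{\xi_j<a\}\cap B(z_j,R)$.

1. Decrease $a$ from $r$ to $a_1$ at the rate given by $|\dot a|+(\ell+b)|\dot\alpha|=\nu$.
2. Add the seed $B(y,r)$ to $S_t$, keep it from then on, and wait for a time $T_0+4$.
3. Return to $a=r$ at the same rate, and wait for a time $T_0$.

Since $|\partial_\alpha\xi_j|\le\ell+b$, the function $\xi_j-a$ is $\nu$-Lipschitz in time. The stage lasts at most $C(d^{-5}+T_0)$.

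*The network follows the schedule.* Measure time from the start of the stage. We claim that (P) holds with $\Lambda(t)=3r+1+Vt$.

Assume this up to time $t-1/V$, and let $x$ lie in one of the regions described by (P) at time $t$. For $1/V\le s\le T_0$, the whole ball $B(x,1)$ lies in the corresponding region at time $t-s$. For negative times we use (P) with $\Lambda=3r$.

If $x$ is in the exterior region, then $U\le1/V+1/R$, $\bar I\le d/R$ and $g\ge0.4d$. Hence $u<-\eta$.

Now let $x\in B(z_j,R-\Lambda(t))$. In the definition of $\xi_j$, linearize the sine at $x$ and freeze $N$ at its value at $x$. The resulting function $\xi^0$ is the distance to a family of parallel hyperplanes with spacing $b/N(x)$, and $\xi^0(x)=\xi_j(x)$. On $B(x,1)$,

$$|\xi_j-\xi^0|\le\frac\alpha{2\ell}+\frac b2\cdot\frac\alpha\ell\le\delta.$$

So for $1/V\le s\le T_0$, the rate $\sigma(\cdot,t-s)$ agrees on $B(x,1)$ with $\mathbf 1\{\xi^0<a\}$, except where $|\xi^0-a|\le k:=2\delta+\nu s$. Here $a=a(t)$.

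If $k\le1/4$, then by (D4) only the hyperplane nearest to $x$ contributes. The exceptional set lies in two slabs of width $2k$, so its weight under $w(x-\cdot)$ is at most $4Kk$. If $k>1/4$, the weight is at most $1\le8Kk$. Averaging over $s$ gives

$$\Big|U(x,t)-\int_{\xi_j(x)-a}^{\xi_j(x)+a}w_1\Big|\le8K(2\delta+\nu)+\frac1V+\frac1R\le0.03d.$$

The integral is nonincreasing in $\xi_j(x)$ and equals $\chi(a)$ when $\xi_j(x)=a$. By (D1), $g-\chi(a)$ lies in $[0.4d,0.6d]$.

- If $\xi_j<a-\delta$, then $\bar I\ge0.98d$, so $u\ge0.35d$.
- If $\xi_j>a+\delta$, then $\bar I\le0.02d$, so $u\le-0.35d$.

This proves the claim by induction.

*Total activity.* Choose $\Lambda_1=C(d^{-6}+T_0/d)$ larger than $b$, $\ell$ and every value of $\Lambda(t)$. Taking $Rd^7$ large makes $\Lambda_1/R$ as small a multiple of $d$ as we wish.

By (D4), the periodic sets $\{\xi_j<a\pm\delta\}$ have density $2(a\pm\delta)\mathcal N/b$. By (D3),

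$$\epsilon\,n|B_R|\cdot\frac{2(a\pm\delta)\mathcal N}b=G\Big(1\pm\frac\delta a\Big).$$

Incomplete periods, the layers not described by (P), and the ball $B(y,\Lambda_1)$ have total volume at most $C\Lambda_1R^{D-1}$. Hence

$$|M-G|\le6K\delta+C\Lambda_1/R\le d/40,$$

which is (D2).

*The seed.* While $a=a_1$ we have $g\le0.85d$. Four units of time after the seed is added, its neurons have $u\ge0.98d-0.85d>\eta$. They fire for the remaining time $T_0$ of the wait, so $B(y,r)$ is an active probe. Its core keeps firing, because $g\le g_*+d/10$ at all times.

### Third stage: transferring the activity

Now $a=r$ and $\alpha=0$, and (P) has held with $\Lambda=\Lambda_1$ for a time $T_0$. Let $\rho$ decrease from $R$ to 0 and let $\rho'$ increase from 0 to $R$, with

$$\rho^D+\rho'^D=R^D,\qquad|\dot\rho|+|\dot\rho'|=\nu.$$

This takes time $2R/\nu$. Set

$$S_t=B\big(y,\max(r,\rho')\big)\cup\bigcup_j\big(\{\xi_j<r\}\cap B(z_j,\rho)\big).$$

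Then $\epsilon|S_t|=g_*+O(b/R)$. At each time we have three families of probes.

1. A stationary probe contained in $B(z_j,\rho-\Lambda_1)$ is active if its center has $\xi_j=0$, and silent if its center has $\xi_j\ge2r$.
2. Every probe position inside $B(y,\max(r,\rho'))$ is reached by an active probe moving radially out of the seed.
3. Every probe position disjoint from the balls $B(z_j,\rho+\Lambda_1)$ and $B(y,\rho'+\Lambda_1)$ is reached by a silent probe. If its center is at distance $q<R+\Lambda_1+r$ from some $z_j$, place it at each earlier time $t'$ on the same ray, at distance $\max(q,\rho(t')+\Lambda_1+r)$. Otherwise keep it at rest.

Their cores miss only points within $2\Lambda_1$ of the spheres $\partial B(z_j,\rho)$ and $\partial B(y,\rho')$, and points of $B(z_j,R)$ within $\delta$ of a slab face. Thus $|M-g_*|\le C(\Lambda_1/R+\delta/r)\le d/40$.

Finally, hold $S_t=B(y,R)$ forever. The probes already in place maintain (D2). Any probe position disjoint from $B(y,R)$ is reached from a silent one by moving a distance at most $2\Lambda_1$ toward $y$ or toward one of the $z_j$. After a time $2\Lambda_1/\nu$ we therefore have

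$$\mathbf 1_{B(y,R-\delta)}\le\sigma\le\mathbf 1_{B(y,R+2\delta)}.$$

After a further time $T_0$, Eqs. (A1) and (D1) give $u\ge0.3d$ in $B(y,R)$ and $u\le-0.3d$ outside it. From then on $\sigma=\mathbf 1_{B(y,R)}$ exactly.

We have verified (D2) at every stage, so (D1) never fails. The total duration is

$$(3n+2)R/\nu+O(\Lambda_1/\nu)\le CR/d.$$

At all times the signal and the activity are confined to $B_{CR}\cup B(y,2R)$. This proves Theorem 2(b). ∎
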